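# The Discoverable Variables of a Sparse Generalized Linear Model with Prior Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Findings from earlier studies are often used to guide variable selection, as in the prior LASSO. This paper determines, to first order, which variables any method can find with such help. The prior information is an arbitrary distribution on coefficient vectors with at most $s$ nonzero entries and norm at most $\rho$, where $\rho$ is bounded and $n\rho^2/s$ is large. The covariates are sub-Gaussian, nondegenerate and weakly dependent, and the models include linear, logistic and Poisson regression. We define a *discoverable set* of active variables by an explicit criterion, which involves the prior only through its joint inclusion probabilities. No short list of candidates captures a non-negligible effect outside this set. Conversely, a procedure that uses only an approximate prior on supports recovers the set with few false selections. Both statements hold on average over the prior, measure effects by squared coefficients, and allow an arbitrarily small relative change in the sample size. The same criterion gives the mutual information and the optimal predictive risk. For a prior set of unknown reliability, with equal effects and independent, identically distributed covariates, we obtain sharp sample size thresholds. The procedure is not computationally efficient.

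**Keywords:** All-or-nothing phenomenon; Inclusion probability; Mutual information; Prior LASSO; Sharp threshold

## 1 INTRODUCTION

A genetic association study rarely starts from nothing. Earlier studies have nominated genes and estimated effect sizes, and biological databases suggest which variants act together. Some of this information is wrong. Because the markers are many and their effects are small, an investigator needs to know which of the true variants it brings within reach.

Jiang, He and Zhang (2016) proposed the prior LASSO (pLASSO) for using such information in generalized linear models. They proved that a suitably weighted, accurate prior improves on the bounds for LASSO, and their simulations indicate robustness to an inaccurate one. Other approaches include weighted multiple testing (Roeder and Wasserman, 2009) and penalties based on coding complexity (Huang, Zhang and Metaxas, 2011). Guarantees for particular methods, however, do not determine what a given piece of information is worth in a regression problem.

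Sharp limits for regression are known mainly under exchangeable priors. Scarlett and Cevher (2017) gave information-density bounds for a uniformly distributed support. Barbier et al. (2019) treated independent coefficients when $n$ is proportional to the number $p$ of variables. Reeves, Xu and Zadik (2019) proved an all-or-nothing transition for linear regression with equal effects and independent Gaussian covariates. Their impossibility result requires $s\le p^{1/2-c}$ and a large signal-to-noise ratio. Luneau, Barbier and Macris (2020) obtained transitions in generalized linear models with independent Gaussian covariates and independent coefficients, when $s/p$ tends to zero slowly.

General structures have been studied where each coordinate is observed directly in independent noise (Mossel et al., 2023; Hou and Liu, 2026). The work closest to ours is Lee, Pernice, Rajaraman and Zadik (2025). They identify the recoverable part of a weakly dense planted subgraph through variants of the expectation thresholds of Kahn and Kalai (2007), and treat general planted sets up to a constant factor. Regression has two further difficulties. Undiscovered variables act as noise for the others, and an inactive variable can imitate an active one with which it is correlated.

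In this paper we allow any joint distribution of the support and the effect sizes, subject to bounds on sparsity and total signal. The covariates need not be Gaussian or independent, provided that they satisfy the conditions of Section 4. The answer is a single formula. Among the subsets $B$ of the true support, the discoverable one minimizes

$$
\log\frac{1}{\text{prior probability that all of } B \text{ is active}}\;+\;n\times(\text{information lost per observation by treating the rest as noise}).
$$

Theoretically, we justify this formula in three ways, each accurate to first order when $n\rho^2/s$ is large. Its expected minimum is the mutual information between the coefficients and the data. Variables outside the minimizer cannot be placed even on a short list using slightly fewer observations. Variables inside it can be selected using slightly more, with few false selections and without knowing the distribution of the effect sizes. To our knowledge, no such characterization was available for general priors, even for linear regression with independent Gaussian covariates.

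Finally, we apply the formula to the prior sets used by pLASSO, for equal effects and independent, identically distributed covariates. A good prior set turns out to lower the sample size needed for variables that it does not contain.

## 2 THE DISCOVERABLE SET

### 2.1 Model and Prior Information

Given $\beta\in\mathbb R^p$, the observations $(X_i,Y_i)$ are independent copies of $(X,Y)$. The law of $X\in\mathbb R^p$ is known and does not depend on $\beta$. Given $X$, the response has law $P_\theta$ with $\theta=X^T\beta$ and density

$$
f(y\mid\theta)=\exp\{y\theta-b(\theta)\}
$$

with respect to $P_0$. The intercept and dispersion are known and absorbed into the model. We write $\mathcal D_n$ for the first $n$ observations, $S$ for the support of $\beta$, and $\beta_B$ for $\beta$ with the entries outside $B$ set to zero. The Euclidean norm is $\|\cdot\|$. Entropy, mutual information and Kullback–Leibler divergence are denoted by $H$, $I$ and $\mathrm{KL}$.

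The prior information is a distribution $\Pi$ for $\beta$, understood as conditional on everything known before the current study. Our only assumption on it is that, almost surely,

$$
|S|\le s,\qquad \|\beta\|\le\rho, \tag{1}
$$

where $s\ge1$ and $0<\rho\le R$ for a constant $R$. The value of $\rho$ may be arbitrarily small. Expectations include $\beta\sim\Pi$, except that $\mathbb E_\beta$ holds $\beta$ fixed.

### 2.2 The Criterion

The joint inclusion probability of a set $B$ is

$$
\pi(B)=\Pi(B\subseteq S).
$$

Suppose that an analyst knows $\beta_B$ and treats the other active variables as independent noise. The analyst would predict $Y$ by $f_{\beta,B}(\cdot\mid X^T\beta_B)$, where

$$
f_{\beta,B}(y\mid z)=\mathbb E_\beta\, f(y\mid z+X^T\beta_{S\setminus B}).
$$

The information lost per observation is

$$
\Phi(\beta,B)=\mathbb E_\beta\,\mathrm{KL}\{f(\cdot\mid X^T\beta)\,\|\,f_{\beta,B}(\cdot\mid X^T\beta_B)\}.
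$$

For independent covariates, this is $I(Y;X\mid X_B)$ computed at fixed $\beta$. The **discoverable set** at sample size $n$ is

$$
B_n=B_n(\beta)\in\arg\min_{B\subseteq S}\Big\{\log\frac1{\pi(B)}+n\,\Phi(\beta,B)\Big\}, \tag{2}
$$

with ties broken by any fixed rule. Let $F(n)$ be the expectation of the minimum in (2).

Joint inclusion probabilities cannot be replaced by marginal ones. Under a uniformly distributed support of size $s$, the cost $\log\{1/\pi(S)\}$ is about $s\log(p/s)$. If the support is instead one of $p/s$ disjoint, equally likely pathways, the cost is $\log(p/s)$. The marginal inclusion probabilities are the same in both cases.

### 2.3 Special Cases

**2.3.1 Linear regression.** With unit error variance and $X\sim N(0,\Sigma)$, the criterion is

$$
\log\frac1{\pi(B)}+\frac n2\log\big(1+\beta_{S\setminus B}^T\Sigma\,\beta_{S\setminus B}\big). \tag{3}
$$

If $\Sigma$ is the identity and $\rho$ is small, each omitted variable contributes about $n\beta_j^2/2$. For larger $\rho$, the logarithm makes discoveries reinforce one another.

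**2.3.2 Logistic regression.** Let $\psi(\theta)=e^\theta/(1+e^\theta)$. Then $\Phi(\beta,B)$ is the expected divergence between two Bernoulli distributions. The first has mean $\psi(X^T\beta)$. The second has mean $\psi_B(X^T\beta_B)$, where $\psi_B(z)=\mathbb E_\beta\,\psi(z+X^T\beta_{S\setminus B})$ is the response curve attenuated by the omitted variables.

## 3 A SELECTION PROCEDURE

The procedure uses $s$, $\rho$ and a working distribution $\omega$ on sets of size at most $s$. It does not use $\Pi$. As in pLASSO, prior information is first converted into predicted responses, and coefficients are then fitted to those predictions.

Fix $y_0$ with $0<P_0(Y>y_0)<1$, and let $g(\theta)=P_\theta(Y>y_0)$. A distribution $\mu$ on coefficient vectors gives the prediction function

$$
g_\mu(x)=\int g(x^Ta)\,\mu(da).
$$

Functions of $x$ are compared in the norm $\|\cdot\|_X$ of $L^2$ under the law of $X$.

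Let $h,\delta\in(0,1)$ be tuning parameters. A *grid vector* is a vector satisfying (1) whose entries are integer multiples of $h\rho/\sqrt s$. The working prior $\Omega$ draws a set from $\omega$, and then draws a grid vector uniformly among those supported within that set. Put $t_1=\lceil(1-\delta)n\rceil$ and $t_2=\lceil(1-\delta/2)n\rceil$. Let $\Omega_1$ and $\Omega_2$ be the averages of the working posteriors $\Omega(\cdot\mid\mathcal D_t)$ over $t_1\le t<t_2$ and over $t_2\le t<n$, respectively.

1. **Screening.** Let $\mathcal C$ consist of the $\lceil s/h^2\rceil$ indices with the largest values of $\int a_j^2\,\Omega_1(da)$, or of all indices if $p$ is smaller.
2. **Fitting.** For each grid vector $u$ supported in $\mathcal C$, let $\mathcal M_u$ be the set of distributions on $\{a:\|a\|\le\rho,\ \|a_{\mathcal C}-u\|\le h\rho\}$. Choose $\hat u$ to minimize $\inf_{\mu\in\mathcal M_u}\|g_\mu-g_{\Omega_2}\|_X$.
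3. **Thresholding.** Select $\hat S_\omega=\{j:\hat u_j^2\ge h\rho^2/s\}$.

The selected set has at most $s$ elements.

## 4 THEORETICAL PROPERTIES

We impose three conditions, with a common constant $\kappa\ge1$.

**Condition A:** The law $P_0$ is not a point mass, $b$ is finite on $\mathbb R$, and $\int y^4\,dP_\theta\le\kappa e^{\kappa|\theta|}$ for all $\theta$.

**Condition B:** For every $u\in\mathbb R^p$ and every index set $J$,

$$
\mathbb E e^{u^TX}\le e^{\kappa\|u\|^2/2},\qquad \mathbb E\,\mathrm{Var}(u_J^TX\mid X_{J^c})\ge\|u_J\|^2/\kappa .
$$

**Condition C:** There are seminorms $v_1,\dots,v_p$ on $\mathbb R^p$ such that, for all $u$ and $a$,

$$
\big|\mathbb E e^{i(u+a)^TX}-\mathbb E e^{iu^TX}\,\mathbb E e^{ia^TX}\big|\le\sum_j|u_j|\,v_j(a),\qquad \sum_jv_j(a)^2\le\kappa^2\|a\|^2 .
$$

Condition A holds for linear, logistic and Poisson regression. Condition C is a weak dependence assumption, modeled on the inequality of Newman (1980) for associated variables. Section 7.6 verifies Conditions B and C, with $\kappa$ free of $p$, for three kinds of centered covariates:

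- Gaussian vectors whose covariance eigenvalues are bounded away from zero and infinity;
- independent blocks of bounded size, each satisfying Condition B;
- Markov chains on a fixed finite set of at least two real values, with initial and transition probabilities bounded away from zero.

The last two are simple models of genotypes in linkage disequilibrium.

Conditions A–C and (1) are assumed throughout. A constant $C$ depends only on $P_0$, $y_0$, $\kappa$, $R$ and its subscripts. In particular, it does not depend on $n$, $p$, $s$, $\rho$ or $\Pi$.

### 4.1 The Information Formula

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and every $n$,*

$$
\big|I(\beta;\mathcal D_n)-F(n)\big|\le\varepsilon n\rho^2+C_\varepsilon s .
$$

The natural scale of both quantities is $n\rho^2$, and the error is negligible on that scale when $n\rho^2/s\to\infty$. This is the usual regime for sparse selection. Without prior information, for example, the transition occurs when $n\rho^2/s$ is of order $\log(p/s)$.

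The upper bound is a two-part coding argument in the spirit of Barron and Cover (1991). The lower bound says that no prior permits a substantially better description of the data than naming a subset of the active variables and their effects.

### 4.2 Variables That Cannot Be Found

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$ and $M\ge1$. Let $\hat S$ be any set of at most $Ms$ indices computed from $\mathcal D_n$, with full knowledge of $\Pi$. For every integer $m\ge(1+\delta)n$,*

$$
\mathbb E\|\beta_{\hat S\setminus B_m}\|^2\le\varepsilon\rho^2+C_{\varepsilon,\delta}\,\frac{s\log(eM)}{n}.
$$

False selections are not penalized here, so the theorem also limits screening methods. It remains informative as long as $\log(eM)$ is small compared with $n\rho^2/s$. It applies to pLASSO with any tuning rule, provided that the selected model respects the size bound.

If every nonzero $\beta_j^2$ is at least $c\rho^2/s$, a squared effect of $\varepsilon\rho^2$ represents at most $\varepsilon s/c$ active variables. In that case our bounds also control the numbers of variables found and missed.

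### 4.3 Variables That Can Be Found

Let $\Pi_S$ be the law of $S$ under $\Pi$.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$. There are constants $h=h_{\varepsilon,\delta}$ and $C_{\varepsilon,\delta}$ such that the following hold for every integer $0\le m\le(1-\delta)n$.*

*a. If $n\rho^2\ge C_{\varepsilon,\delta}\{s+\mathrm{KL}(\Pi_S\|\omega)\}$, the procedure of Section 3 satisfies*

$$
\mathbb E\|\beta_{B_m\setminus\hat S_\omega}\|^2\le\varepsilon\rho^2,\qquad \mathbb E|\hat S_\omega\setminus S|\le\varepsilon s .
$$

*b. If $n\rho^2\ge C_{\varepsilon,\delta}\,s$, the posterior inclusion probabilities under $\Pi$ satisfy*

$$
\mathbb E\sum_{j\in B_m}\beta_j^2\,\Pi(j\notin S\mid\mathcal D_n)\le\varepsilon\rho^2 .
$$

Part (a) quantifies robustness. The discoverable set is defined by the true prior, yet any working prior within divergence $o(n\rho^2)$ attains it. If $\omega$ is the equal mixture of $N$ candidate laws for the support and one of them is correct, the divergence is at most $\log N$. One can therefore hedge over $e^{o(n\rho^2)}$ assessments of the earlier studies, including the assessment that they are worthless, at no first-order cost.

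For part (b), consider selecting the variables whose posterior inclusion probability is at least $1-\alpha$. This rule has false discovery rate at most $\alpha$ under $\Pi$. It misses an expected squared effect of at most $\varepsilon\rho^2/\alpha$ within $B_m$.

### 4.4 Discovery Path and Excess Risk

Let $\mathcal E_n$ be the infimum of $\mathbb E\,\mathrm{KL}\{f(\cdot\mid X^T\beta)\|\hat f(\cdot\mid X)\}$ over all predictive densities $\hat f$ computed from $\mathcal D_n$. Here $X$ is a new covariate vector.

**Corollary 1.** *Let $\varepsilon,\delta\in(0,1)$.*

*a. If $m'\ge(1+\delta)m>0$, then $\mathbb E\|\beta_{B_m\setminus B_{m'}}\|^2\le\varepsilon\rho^2+C_{\varepsilon,\delta}\,s/m$.*

*b. If $m\le(1-\delta)n$ and $m'\ge(1+\delta)n$, then, with $e_n=\varepsilon\rho^2+C_{\varepsilon,\delta}\,s/n$,*

$$
\mathbb E\,\Phi(\beta,B_{m'})-e_n\le\mathcal E_n\le\mathbb E\,\Phi(\beta,B_m)+e_n .
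$$

By part (a), the discoverable sets are approximately nested. It follows that Theorems 2 and 3 match at most sample sizes. Indeed, take $m_0<\dots<m_K$ with successive ratios at least $1+\delta$. Telescoping $\mathbb E\|\beta_{B_{m_k}}\|^2$ gives

$$
\frac1K\sum_{k=1}^K\mathbb E\|\beta_{B_{m_k}\triangle B_{m_{k-1}}}\|^2\le\frac{\rho^2}{K}+2\varepsilon\rho^2+\frac{2C_{\varepsilon,\delta}\,s}{m_0}.
$$

## 5 APPLICATION TO A PRIOR SET

Suppose that earlier studies supply a set $G_1$ of $p_1$ variables, and let $G_2$ contain the other $p_2$. The support is uniform among the sets with $s_1$ elements in $G_1$ and $s_2=s-s_1$ elements in $G_2$. All nonzero coefficients equal $\gamma$, with $\rho^2=s\gamma^2\le R^2$. The covariates are independent, with a common fixed, centered, nondegenerate sub-Gaussian law.

Let $\varphi(k)$ be the value of $\Phi(\beta,B)$ when $|S\setminus B|=k$. For linear regression with standard normal covariates, $\varphi(k)=\frac12\log(1+k\gamma^2)$. Put $L_i=s_i\log(p_i/s_i)$, and define

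$$
N_1=\min\Big\{\frac{L_1}{\varphi(s)-\varphi(s_2)},\ \frac{L_1+L_2}{\varphi(s)}\Big\},\qquad
N_2=\max\Big\{\frac{L_2}{\varphi(s_2)},\ \frac{L_1+L_2}{\varphi(s)}\Big\}.
$$

**Corollary 2.** *Consider a sequence of these problems in which $s_1/s$ and $s_2/s$ are bounded away from zero, $p_1/s_1\le p_2/s_2$, and $p_1/s_1\to\infty$. Fix $\delta\in(0,1)$ and $i\in\{1,2\}$. The following statements hold in expectation.*

*a. If $n\le(1-\delta)N_i$, every list of $O(s)$ variables contains only $o(s)$ active variables of $G_i$.*

*b. If $n\ge(1+\delta)N_i$, a procedure that does not know $s_1$ finds all but $o(s)$ active variables of $G_i$, with $o(s)$ false selections.*

*If instead the support is uniform among all sets of size $s$ and $p/s\to\infty$, both conclusions hold for the whole support, with threshold $N=s\log(p/s)/\varphi(s)$.*

The last statement extends the all-or-nothing transition for recovery in Reeves, Xu and Zadik (2019) to all $s=o(p)$, to low signal-to-noise ratios, to non-Gaussian covariates, and to logistic and Poisson responses. Their result also permits a diverging signal-to-noise ratio, which ours does not.

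As an illustration, take the Gaussian linear model with $s\gamma^2=3$. Suppose that $G_1$ contains two thirds of the active variables and that $\log(p_1/s_1)=o\{\log(p/s)\}$. Then $N_1=o(N)$ and $N_2\sim\frac23N$. The variables missed by the earlier studies need one third fewer observations, because the listed variables no longer act as noise. When $s\gamma^2\to0$, this benefit disappears and $N_i\sim2\log(p_i/s_i)/\gamma^2$.

## 6 DISCUSSION

### 6.1 Summary

Under Conditions A–C and (1), and when $n\rho^2/s$ is large, prior information affects the first-order limits of variable selection through criterion (2). The criterion identifies the variables that can be found and the predictive risk that remains. It thus provides a benchmark for pLASSO and other methods that borrow from earlier studies.

### 6.2 Limitations

The guarantees are averages over a prior and concern approximate recovery. They do not address exact recovery, diverging total signal, or the regime in which $n\rho^2/s$ stays bounded. The constants are not explicit, because Lemma 3 uses compactness. The procedure requires the covariate law and may take exponential time. It remains open which priors allow the discoverable set to be found efficiently.

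## 7 APPENDIX

The proofs use five lemmas, which are stated and proved in Section 7.7 without reference to the theorems. Grouping competing models by their overlap with the truth is standard (Scarlett and Cevher, 2017; Mossel et al., 2023). Lemmas 2 and 3 provide a substitute for the overlap under dependence. The use of information increments in the converse follows the area argument of Reeves, Xu and Zadik (2019).

We record three preliminary facts. First, Condition A bounds $|b|$, $|b'|$ and $b''$ by $Ce^{C|\theta|}$. For any event $G$, we have $|\partial_\theta P_\theta(G)|\le\sqrt{b''(\theta)}$. Hence

$$
|P_\theta(G)-P_{\theta'}(G)|\le C|\theta-\theta'|e^{C|\theta|+C|\theta'|},\qquad
\mathrm{KL}(P_\theta\|P_{\theta'})\le C(\theta-\theta')^2e^{C|\theta|+C|\theta'|}. \tag{A.1}
$$

Since probabilities are bounded, also $|P_\theta(G)-P_0(G)|\le C|\theta|$ for every $\theta$.

Second, let $\mathcal N$ be the set of laws $\nu$ on $\mathbb R$ with $\int e^{tw}\nu(dw)\le e^{\kappa t^2/2}$ for all $t$. It is compact in the quadratic Wasserstein distance. It contains the law of $X^Ta/\rho$ whenever $\|a\|\le\rho$. Thus the exponential factors in (A.1), evaluated at linear predictors, have bounded moments of every order.

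Third, for a given $h$, let $\tilde\beta$ be the grid vector obtained by rounding $\beta$ toward zero. Then $\|\beta-\tilde\beta\|\le h\rho$. A grid vector has $\ell_1$ norm at most $s/h$ in grid units. Therefore at most $2^{2k+s/h}$ grid vectors are supported in a given set of size $k$.

### 7.1 Proof of Theorem 1

Fix $\varepsilon$, and apply the randomized coarsening of Lemma 1 independently to each response. A bar denotes a quantity in the coarsened model. Write $I_t=I(\beta;\mathcal D_t)$ and $\bar I_t=I(\beta;\bar{\mathcal D}_t)$. Lemma 1 and data processing give

$$
0\le\Phi(\beta,B)-\bar\Phi(\beta,B)\le\varepsilon\rho^2,\qquad
0\le I_t-\bar I_t=I(\beta;\mathcal D_t\mid\bar{\mathcal D}_t)\le\varepsilon t\rho^2. \tag{A.2}
$$

For the last inequality, compare the conditional law of the responses given $(\bar{\mathcal D}_t,\beta)$ with the same law at $\beta=0$. By the chain rule, the expected divergence is

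$$
t\,\mathbb E\{\mathrm{KL}(P_{X^T\beta}\|P_0)-\mathrm{KL}(\bar P_{X^T\beta}\|\bar P_0)\}.
$$

This bounds the conditional mutual information, and Lemma 1 applies with $Z=0$ and $\nu$ the point mass at zero.

**7.1.1 Step 1: Lower bound.** Take $\eta$ from Lemma 3, and take the families $\mathcal L(a)$ and sets $B(\beta,a)$ from Lemma 2. Let $Q(B)=\Pi\{a:B\in\mathcal L(a)\}$. Then $\sum_BQ(B)\le e^{C_\varepsilon s}$. For $B\subseteq S$, define

$$
\Lambda(a)=\prod_{i\le t}\bar f(\bar Y_i\mid X_i^Ta),\qquad
\Lambda_B=\prod_{i\le t}\bar f_{\beta,B}(\bar Y_i\mid X_i^T\beta_B),\qquad
Z_B=\int_{\{a:\,B(\beta,a)=B\}}\Lambda(a)\,\Pi(da).
$$

By Lemma 3 and independence of the observations, $\mathbb E_\beta(Z_B/\Lambda_B)\le Q(B)e^{\varepsilon t\rho^2}$. Put $\Xi=\sum_{B\subseteq S}Z_B/\{\pi(B)\Lambda_B\}$. The event $B\subseteq S$ has probability $\pi(B)$, so

$$
\mathbb E\,\Xi\le e^{\varepsilon t\rho^2}\,\mathbb E\sum_{B\subseteq S}\frac{Q(B)}{\pi(B)}\le e^{\varepsilon t\rho^2}\sum_BQ(B)\le e^{\varepsilon t\rho^2+C_\varepsilon s}.
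$$

The marginal likelihood is $\sum_BZ_B\le\Xi\max_{B\subseteq S}\pi(B)\Lambda_B$. Jensen's inequality now yields

$$
\bar I_t=\mathbb E\log\frac{\Lambda(\beta)}{\sum_BZ_B}\ge\mathbb E\min_{B\subseteq S}\Big\{\log\frac1{\pi(B)}+\log\frac{\Lambda(\beta)}{\Lambda_B}\Big\}-\varepsilon t\rho^2-C_\varepsilon s .
$$

Given $\beta$, the variable $\log\{\Lambda(\beta)/\Lambda_B\}$ is a sum of $t$ independent terms, each with mean $\bar\Phi(\beta,B)$. The coarsened probabilities are bounded below, so each term is at most $C_\varepsilon(|X_i^T\beta|+|X_i^T\beta_B|+\rho)$ in absolute value. It is therefore sub-Gaussian with scale $C_\varepsilon\rho$. The expected maximal deviation over at most $2^s$ sets is at most $C_\varepsilon\rho\sqrt{ts}\le\varepsilon t\rho^2+C_\varepsilon s$. With (A.2), we obtain

$$
\bar I_t\ge F(t)-3\varepsilon t\rho^2-C_\varepsilon s. \tag{A.3}
$$

**7.1.2 Step 2: Upper bound.** Apply Lemma 4 with $A=B_t$, obtaining a description $W$, a predictive distribution $q_W$, and its expected divergence $K_W$. Since $\bar\Phi\le\Phi$,

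$$
H(W)+tK_W\le F(t)+\varepsilon t\rho^2+C_\varepsilon s. \tag{A.4}
$$

Using $q_W$ as a reference distribution gives $I(\beta;\bar{\mathcal D}_t\mid W)\le tK_W$. Because $W$ is a function of $\beta$,

$$
\bar I_t\le H(W)-H(W\mid\bar{\mathcal D}_t)+tK_W. \tag{A.5}
$$

Relations (A.2)–(A.5) prove the theorem, after replacing $\varepsilon$ by $\varepsilon/3$. Since $W$ determines $B_t$, they also give

$$
H(B_t\mid\mathcal D_t)\le H(W\mid\bar{\mathcal D}_t)\le4\varepsilon t\rho^2+C_\varepsilon s. \tag{A.6}
$$

∎

### 7.2 Proof of Theorem 2

Use Section 7.1 with $t=m$ and an accuracy $\varepsilon_1$ to be chosen. Thus $W$ determines $A=B_m$. For a grid width $h$, also to be chosen, put $U=\tilde\beta_{\hat S}$. Counting supports and values gives

$$
H(U\mid\mathcal D_n)\le s\log(eM)+C_hs .
$$

Let $\mathcal D'$ consist of additional coarsened observations numbered $n+1,\dots,m$. By the chain rule, data processing and (A.2),

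$$
\begin{aligned}
I(\beta;\mathcal D'\mid\mathcal D_n,W,U)
&\ge I(\beta;\mathcal D',\mathcal D_n\mid W)-I(\beta;\mathcal D_n\mid W)-H(U\mid\mathcal D_n)\\
&\ge\{\bar I_m-H(W)\}-\{nK_W+\varepsilon_1n\rho^2\}-H(U\mid\mathcal D_n).
\end{aligned} \tag{A.7}
$$

Here we used $I(\beta;\mathcal D_n\mid\bar{\mathcal D}_n,W)\le I(\beta;\mathcal D_n\mid\bar{\mathcal D}_n)$, which holds because $W$ is a function of $\beta$.

For $n\le t<m$, let $\mu_t$ be the law of $\beta$ given $\mathcal D_n$, $W$, $U$ and the additional observations up to $t$. Let $Q_t(\cdot\mid x)=\int\bar f(\cdot\mid x^Ta)\,\mu_t(da)$. The conditional information about $\beta$ in observation $t+1$ equals $K_W-\mathbb E\,\mathrm{KL}(Q_t\|q_W)$, where the divergence is averaged over a new $X$. Sum over $t$ and apply (A.7), (A.3) and (A.4):

$$
\sum_{t=n}^{m-1}\mathbb E\,\mathrm{KL}(Q_t\|q_W)\le5\varepsilon_1m\rho^2+C_{\varepsilon_1,h}\,s\log(eM).
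$$

Since $m-n\ge\max(\delta n,\delta m/2)$, some $t$ satisfies

$$
\mathbb E\,\mathrm{KL}(Q_t\|q_W)\le\frac{10\varepsilon_1\rho^2}{\delta}+\frac{C_{\varepsilon_1,h}\,s\log(eM)}{\delta n}. \tag{A.8}
$$

Let $J=\hat S\setminus A$. The distribution $q_W(\cdot\mid x)$ does not depend on $x_J$. In the notation of Lemma 5, Pinsker's inequality and Lemma 1(b) therefore give

$$
\mathbb E\,d_J(g_{\mu_t})^2\le2\,\mathbb E\,\mathrm{KL}(Q_t\|q_W).
$$

Both $\beta$ and $\mu_t$-almost every vector agree with $U$ on $J$ to within $h\rho$ in norm. Lemma 5 with $u=U$ yields

$$
\|\beta_J\|\le C\{d_J(g_{\mu_t})+h\rho\}.
$$

This $C$ does not depend on $\varepsilon_1$ or $h$. Square, take expectations, use (A.8), and choose $\varepsilon_1$ and $h$ small enough. ∎

### 7.3 Proof of Theorem 3

The value of $h$ is chosen at the end. Given $h$, we take the constant in the sample size assumption large enough for two purposes. It ensures $\delta n\ge4$, so that both averaging windows have length at least $\delta n/4$. It also ensures that $\mathrm{KL}(\Pi_S\|\omega)$ and each term $C_hs$ below are at most $h^2n\rho^2$.

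**7.3.1 Step 1: Accuracy of the working predictions.** Let $\Gamma$ be the divergence of the law of $\mathcal D_n$ under $\Pi$ from its law under $\Omega$. Compare the joint law of $(S,\tilde\beta,\mathcal D_n)$ with the joint law of the set, the grid vector and the data under $\Omega$. Data processing, the chain rule, convexity and (A.1) give

$$
\Gamma\le\mathrm{KL}(\Pi_S\|\omega)+C_hs+n\,\mathbb E\,\mathrm{KL}(P_{X^T\beta}\|P_{X^T\tilde\beta})\le Ch^2n\rho^2 .
$$

Let $V$ be a finite-valued function of $(\beta,\mathcal D_k)$, and let $k<l\le n$. Write $\mu^V$ for the average over $k\le t<l$ of the true posteriors given $(\mathcal D_t,V)$. Write $\Omega'$ for the corresponding average of the working posteriors. Then

$$
\mathbb E\|g_{\mu^V}-g_{\Omega'}\|_X^2\le\frac{H(V\mid\mathcal D_k)+\Gamma}{l-k}. \tag{A.9}
$$

Indeed, the expected divergences between the true predictive laws with and without $V$ sum to $I(V;\mathcal D_l\mid\mathcal D_k)\le H(V\mid\mathcal D_k)$. Those between the true and working predictive laws sum to at most $\Gamma$. Pinsker's inequality and convexity give (A.9).

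**7.3.2 Step 2: Screening.** Put $A=B_m$ and $V=(A,\tilde\beta_A)$. Since $m\le t_1$, inequality (A.6) with accuracy $h^2$ gives $H(V\mid\mathcal D_{t_1})\le Ch^2n\rho^2$. We use (A.9) on the first window.

Let $J=A\setminus\mathcal C$. As $|J|\le s$, the definition of $\mathcal C$ implies $\int\|a_J\|^2\,\Omega_1(da)\le h^2\rho^2$. The two inequalities of Lemma 5 give

$$
\|\beta_J\|\le C\{d_J(g_{\mu^V})+h\rho\}\le C\{\|g_{\mu^V}-g_{\Omega_1}\|_X+h\rho\}.
$$

Consequently,

$$
\mathbb E\|\beta_{A\setminus\mathcal C}\|^2\le Ch^2\rho^2/\delta. \tag{A.10}
$$

**7.3.3 Step 3: Fitting and thresholding.** Put $U=\tilde\beta_{\mathcal C}$. The list $\mathcal C$ is determined by $\mathcal D_{t_2}$, so $H(U\mid\mathcal D_{t_2})\le C_hs$. By (A.9) on the second window,

$$
r=\|g_{\mu^U}-g_{\Omega_2}\|_X+h\rho\qquad\text{satisfies}\qquad\mathbb E r^2\le Ch^2\rho^2/\delta .
$$

Since $\mu^U\in\mathcal M_U$, the definition of $\hat u$ provides $\mu'\in\mathcal M_{\hat u}$ with $\|g_{\mu'}-g_{\mu^U}\|_X\le2r$. Apply both inequalities of Lemma 5 to $\mu'$ and $\mu^U$. For every $J\subseteq\mathcal C$, we obtain

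$$
\|\beta_J\|\le C(\|\hat u_J\|+r),\qquad\|\hat u_J\|\le C(\|\beta_J\|+r).
$$

For $J=\mathcal C\setminus\hat S_\omega$, we have $\|\hat u_J\|^2\le h\rho^2$, because $\hat u$ has at most $s$ nonzero entries. For $J=\hat S_\omega\setminus S$, we have $\beta_J=0$ and $\|\hat u_J\|^2\ge|J|h\rho^2/s$. Hence

$$
\mathbb E\|\beta_{\mathcal C\setminus\hat S_\omega}\|^2\le Ch\rho^2/\delta,\qquad\mathbb E|\hat S_\omega\setminus S|\le Chs/\delta .
$$

Together with (A.10), this proves (a) when $h$ is a small enough multiple of $\varepsilon\delta$.

**7.3.4 Step 4: Posterior inclusion probabilities.** Take $\omega=\Pi_S$. Draw $\beta'$ from $\Pi(\cdot\mid\mathcal D_n)$, conditionally independently of $\beta$, and define $S'$, $U'$ and $r'$ from it. The pairs $(\beta',\mathcal D_n)$ and $(\beta,\mathcal D_n)$ have the same law, so $\mathbb E r'^2=\mathbb E r^2$.

On $J=\mathcal C\setminus S'$, the vector $U'$ vanishes. Lemma 5, applied to $\mu^U$ and $\mu^{U'}$, gives $\|\beta_J\|\le C(r+r')$. With (A.10),

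$$
\mathbb E\sum_{j\in A}\beta_j^2\,\Pi(j\notin S\mid\mathcal D_n)=\mathbb E\|\beta_{A\setminus S'}\|^2\le Ch^2\rho^2/\delta .
$$

This proves (b). ∎

### 7.4 Proof of Corollary 1

For (a), we may assume that $m\rho^2/s$ exceeds a large constant, since the bound is otherwise trivial. Take $n=\lceil(1+\delta/3)m\rceil$. Then $m\le(1-\delta/5)n$ and $m'\ge(1+\delta/5)n$. With $\omega=\Pi_S$, use

$$
B_m\setminus B_{m'}\subseteq(B_m\setminus\hat S_\omega)\cup(\hat S_\omega\setminus B_{m'}),
$$

and apply Theorems 3 and 2 with parameters $\varepsilon/2$ and $\delta/5$.

For (b), the posterior predictive density is optimal, so $\mathcal E_t=I_{t+1}-I_t$. This sequence is nonincreasing, because an observation can be ignored. Therefore

$$
\frac{I_{m'}-I_n}{m'-n}\le\mathcal E_n\le\frac{I_n-I_m}{n-m}.
$$

By (2), $F(n)\le F(k)+(n-k)\,\mathbb E\Phi(\beta,B_k)$ for every $k$. Use $k=m$ and $k=m'$, and apply Theorem 1 with accuracy $\varepsilon\delta/4$. ∎

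### 7.5 Proof of Corollary 2

Label the active variables $1,\dots,s$. At fixed $\beta$, independence gives

$$
\varphi(k)-\varphi(k-1)=I(X_k;Y,X_{k+1},\dots,X_s).
$$

This is nonincreasing in $k$ by exchangeability. It is positive because $b'$ is strictly increasing. Thus $\varphi$, extended linearly between integers, is increasing and concave, with $\varphi(0)=0$. By (A.1), $\varphi(s)\le C\rho^2$, and so $N_i\rho^2/s\to\infty$.

If $B$ contains $k_i$ active variables of $G_i$, then

$$
\pi(B)=\prod_{i=1}^2\prod_{l=0}^{k_i-1}\frac{s_i-l}{p_i-l}.
$$

Since $s_i!\ge(s_i/e)^{s_i}$, the criterion at sample size $m$ lies between $\Psi(k_1,k_2)$ and $\Psi(k_1,k_2)+s$, where

$$
\Psi(k_1,k_2)=\frac{k_1}{s_1}L_1+\frac{k_2}{s_2}L_2+m\varphi(s-k_1-k_2).
$$

The function $\Psi$ is concave. Its values at the four corners are

$$
\Psi_\emptyset=m\varphi(s),\quad\Psi_1=L_1+m\varphi(s_2),\quad\Psi_2=L_2+m\varphi(s_1),\quad\Psi_{12}=L_1+L_2 .
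$$

Call a corner *excluded* if its excess over the smallest corner value, divided by $s$, tends to infinity. Concavity of $\varphi$ and $L_1/s_1\le L_2/s_2$ give $\Psi_2\ge(s_1/s)\Psi_\emptyset+(s_2/s)\Psi_{12}$. Hence corner $2$ is excluded whenever $\emptyset$ or $12$ is. Since $L_i/s\to\infty$, direct comparison gives the following for any fixed $c>0$.

| Sample size | Excluded corners |
|---|---|
| $m\le(1-c)N_1$ | $1$ and $12$ |
| $m\ge(1+c)N_1$ | $\emptyset$ and $2$ |
| $m\le(1-c)N_2$ | $2$ and $12$ |
| $m\ge(1+c)N_2$ | $\emptyset$ and $1$ |

Let $(k_1,k_2)$ be the counts for $B_m$. Choose a random corner by including group $i$ independently with probability $k_i/s_i$. By concavity, its expected value of $\Psi$ is at most $\Psi(k_1,k_2)$, which exceeds the smallest corner value by at most $s$. Excluded corners therefore have probability $o(1)$. It follows that $k_i=o(s)$ below the threshold $N_i$, and $k_i=s_i-o(s)$ above it.

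For (a), increase $n$ to $\lfloor(1-\delta)N_i\rfloor$ and apply Theorem 2 with $m=\lceil(1-\delta/2)N_i\rceil$. For (b), let $\omega$ choose $s_1$ uniformly among its feasible values and then choose the support uniformly. Then $\mathrm{KL}(\Pi_S\|\omega)\le\log(s+1)$, and Theorem 3 applies with $m=\lfloor(1+\delta/2)N_i\rfloor$. In both cases, let $\varepsilon$ tend to zero slowly. For a uniform support, the same argument has one group and the two corner values $m\varphi(s)$ and $s\log(p/s)$. ∎

### 7.6 Verification of Conditions B and C

*Gaussian covariates.* Condition B follows from the eigenvalue bounds. The inequality $|e^{-x}-e^{-y}|\le|x-y|$ for $x,y\ge0$ bounds the difference in Condition C by $|u^T\Sigma a|$. Take $v_j(a)=|(\Sigma a)_j|$.

In the other two cases, reveal the blocks or sites in order. Let $\Delta_k(u)$ be the martingale differences of $e^{iu^TX}$. The difference in Condition C equals $\sum_k\mathbb E\,\Delta_k(u)\Delta_k(a)$.

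*Independent blocks.* The $L^2$ norm of $\Delta_k(u)$ is at most a constant times the norm of $u$ on block $k$. Take $v_j(a)$ to be a constant times the norm of $a$ on the block containing $j$. Both parts of Condition B extend from the blocks by independence.

*Markov chains.* Coupling chains started from different states gives $|\Delta_k(u)|\le C\sum_{j\ge k}\lambda^{j-k}|u_j|$ for some $\lambda<1$. Condition C follows with $v_j(a)=C\sum_l\lambda^{|j-l|}|a_l|$. The same bound holds for the martingale differences of $u^TX$, so Azuma's inequality gives the first part of Condition B.

For the second part, keep the even or the odd sites of $J$, whichever carry more of $\|u_J\|^2$, and condition on all other sites. This can only reduce the expected conditional variance. The retained sites are then independent, with variances bounded away from zero.

### 7.7 Five Lemmas

**Lemma 1.** *For every $\varepsilon>0$, there is a randomized map $Y\mapsto\bar Y$ into a finite set with the following properties.*

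*a. All probabilities $\bar f(y\mid\theta)$ are at least $1/C_\varepsilon$.*

*b. For some set $G$ of outputs and some $\tau\le1/2$, we have $\bar P_\theta(G)=(1-\tau)g(\theta)+\tau g(0)$.*

*c. Let $\rho\le R$ and $\nu\in\mathcal N$, and let $(T,Z)$ have both marginal laws in $\mathcal N$. With $Q=\int P_{\rho Z+\rho w}\,\nu(dw)$,*

$$
\mathbb E\,\mathrm{KL}(P_{\rho T}\|Q)-\mathbb E\,\mathrm{KL}(\bar P_{\rho T}\|\bar Q)\le\varepsilon\rho^2 .
$$

**Proof.** Let $p_*(y)$ and $q_*(y)$ be the densities of $P_{\rho T}$ and $Q$ with respect to $P_0$. Their divergence is $\int D(p_*,q_*)\,dP_0$, where $D(x,z)=x\log(x/z)-x+z$. The function $D$ is convex, and

$$
0\le D(x,z)\le(x+z)\log^2(x/z),\qquad D(x,z)=(x-z)^2\int_0^1\frac{(1-t)\,dt}{z+t(x-z)}. \tag{A.11}
$$

Take $L>|y_0|$, and first consider the region $\max(|y|,|T|,|Z|)>L$. Bound its indicator by $(|y|+|T|+|Z|)/L$, and use convexity to move the integral over $\nu$ outside $D$. We have

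$$
\big|\log\{f(y\mid\theta)/f(y\mid\theta')\}\big|\le|\theta-\theta'|\big(|y|+Ce^{C|\theta|+C|\theta'|}\big).
$$

The first part of (A.11) and Condition A then show that this region contributes at most $C\rho^2/L$ to the expected divergence.

On the remaining region, $p_*$ and $q_*$ lie in $[1/C_L,C_L]$. The upper bound uses $b(\theta)\ge b'(0)\theta$, and the lower bound uses Jensen's inequality. The functions $p_*$, $q_*$ and $(p_*-q_*)/\rho$ are bounded and Lipschitz in $y$, with constant $C_L$. This follows from $\partial_yf=\theta f$, $\partial_\theta f=(y-b')f$ and $\partial_y\partial_\theta f=\{1+\theta(y-b')\}f$.

Partition $[-L,L]$ into intervals of length at most $\tau$, and add the two tails, so that $\{y>y_0\}$ is a union of cells. Discard the $P_0$-null cells. With probability $1-\tau$, output the cell containing $Y$. Otherwise, output the cell containing an independent draw from $P_0$. This gives (a) and (b).

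For a cell $K\subseteq[-L,L]$ and $y\in K$, the three numbers

$$
\frac{\bar P_{\rho T}(K)}{P_0(K)},\qquad\frac{\bar Q(K)}{P_0(K)},\qquad\frac{\bar P_{\rho T}(K)-\bar Q(K)}{\rho P_0(K)}
$$

are within $C_L\tau$ of $p_*(y)$, $q_*(y)$ and $\{p_*(y)-q_*(y)\}/\rho$, respectively. By the second part of (A.11), coarsening changes the contribution of $K$ by at most $C_L\tau\rho^2P_0(K)$. All other contributions to the coarsened divergence are nonnegative. The total loss is at most $(C/L+C_L\tau)\rho^2$. Choose $L$ large and then $\tau$ small. ∎

**Lemma 2.** *Let $\eta>0$. To each $a$ with $\|a\|\le\rho$, one can assign a family $\mathcal L(a)$ of at most $e^{C_\eta s}$ sets with the following property. For every $\beta$ satisfying (1), some $B=B(\beta,a)\in\mathcal L(a)$ satisfies $B\subseteq S$ and*

$$
\sum_{j\in S\setminus B}|\beta_j|\{v_j(\beta_B)+v_j(a)\}\le\eta\rho^2. \tag{A.12}
$$

**Proof.** Take $h<\min\{1,\eta/(4\kappa)\}$. Let $\mathrm{Top}(x)$ contain the $\lceil s/h^2\rceil$ indices with the largest $v_j(x)$, or all indices if there are fewer. Break ties by index. If $|J|\le s$ and $J$ is disjoint from $\mathrm{Top}(x)$, then

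$$
\sum_{j\in J}v_j(x)^2\le h^2\kappa^2\|x\|^2. \tag{A.13}
$$

Define

$$
A_0=S\cap\mathrm{Top}(a),\qquad A_{k+1}=A_k\cup\{S\cap\mathrm{Top}(\tilde\beta_{A_k})\}.
$$

The increments are disjoint. Hence $\|\beta_{A_{k+1}\setminus A_k}\|\le h\rho$ for some $k<\lceil h^{-2}\rceil$. Let $B=A_k$ for the first such $k$.

Use $v_j(\beta_B)\le v_j(\tilde\beta_B)+v_j(\beta_B-\tilde\beta_B)$ to bound the sum in (A.12) by four sums, each weighted by $|\beta_j|$:

- the sum of $v_j(a)$ over $S\setminus B$;
- the sum of $v_j(\beta_B-\tilde\beta_B)$ over $S\setminus B$;
- the sum of $v_j(\tilde\beta_B)$ over $A_{k+1}\setminus A_k$;
- the sum of $v_j(\tilde\beta_B)$ over $S\setminus A_{k+1}$.

Each is at most $h\kappa\rho^2$ by the Cauchy–Schwarz inequality. The first and fourth use (A.13), the second uses the rounding error, and the third uses the choice of $k$. This proves (A.12).

Let $\mathcal L(a)$ contain all sets obtained in this way as $\beta$ varies. Given $a$ and the preceding pairs, the pair $(A_i,\tilde\beta_{A_i})$ has at most $2^{\lceil s/h^2\rceil}2^{2s+s/h}$ possible values. There are at most $\lceil h^{-2}\rceil$ stages, which gives the bound on $|\mathcal L(a)|$. ∎

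**Lemma 3.** *Fix $\varepsilon$ and the coarsening of Lemma 1. There is a constant $\eta=\eta_\varepsilon>0$ such that, whenever $\|\beta\|,\|a\|\le\rho$ and $B\subseteq S$ satisfies (A.12),*

$$
\mathbb E_\beta\,\frac{\bar f(\bar Y\mid X^Ta)}{\bar f_{\beta,B}(\bar Y\mid X^T\beta_B)}\le1+\varepsilon\rho^2 .
$$

**Proof.** Put $(V,Z,Z')=(X^T\beta_{S\setminus B},\,X^T\beta_B,\,X^Ta)/\rho$. All three marginal laws are in $\mathcal N$. Let $V^*$ be a copy of $V$ independent of $(Z,Z')$. By Condition C and (A.12), the characteristic functions of $(V,Z,Z')$ and $(V^*,Z,Z')$ at $(t_0,t_1,t_2)$ differ by at most $\eta|t_0|(|t_1|+|t_2|)$.

Write $q_y(z)=\mathbb E\,\bar f(y\mid\rho z+\rho V)$. The expectation in the lemma equals $1+\rho^2\,\mathbb E\,G(V,Z,Z')$, where

$$
G(v,z,z')=\sum_y\frac{\{\bar f(y\mid\rho z+\rho v)-q_y(z)\}\{\bar f(y\mid\rho z')-q_y(z)\}}{\rho^2\,q_y(z)} .
$$

Averaging the first factor over $V^*$ gives $\mathbb E\,G(V^*,Z,Z')=0$. By (A.1) and Lemma 1(a), $|G|\le C_\varepsilon(1+v^2+z^2+z'^2)$, and $G$ is Lipschitz on each compact set. Both bounds are uniform in $\rho\le R$ and in the law of $V$.

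Suppose that no $\eta$ works. Then there is a sequence of such triples and functions, with $\eta\to0$ and $\mathbb E\,G(V,Z,Z')>\varepsilon$. By tightness and the bound on characteristic functions, $(V,Z,Z')$ and $(V^*,Z,Z')$ have a common weak limit along a subsequence. By the Arzelà–Ascoli theorem, the functions $G$ converge locally uniformly along a further subsequence. The sub-Gaussian bounds give uniform integrability. Thus $\mathbb E\,G(V,Z,Z')-\mathbb E\,G(V^*,Z,Z')\to0$, a contradiction. The argument concerns only laws on $\mathbb R^3$, so $\eta$ does not depend on $p$, $s$ or $\rho$. ∎

**Lemma 4.** *Fix $\varepsilon$ and the coarsening of Lemma 1, and let $A\subseteq S$ be a measurable function of $\beta$. There is a finite-valued function $W$ of $\beta$ that determines $A$, together with a conditional distribution $q_W(y\mid x)$ depending on $x$ only through $x_A$, such that*

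$$
H(W)\le\mathbb E\log\frac1{\pi(A)}+C_\varepsilon s,\qquad
K_W:=\mathbb E\,\mathrm{KL}\{\bar f(\cdot\mid X^T\beta)\|q_W(\cdot\mid X)\}\le\mathbb E\,\bar\Phi(\beta,A)+\varepsilon\rho^2 .
$$

**Proof.** Since $\sum_B\pi(B)=\mathbb E\,2^{|S|}\le2^s$, Gibbs' inequality gives $H(A)\le\mathbb E\log\{1/\pi(A)\}+s\log2$.

Choose a finite $h$-net of $\mathcal N$ in the quadratic Wasserstein distance. Let $\tilde\nu$ be the member nearest to the law of $X^T\beta_{S\setminus A}/\rho$. Set

$$
W=(A,\tilde\beta_A,\tilde\nu),\qquad q_W(y\mid x)=\int\bar f(y\mid x^T\tilde\beta_A+\rho w)\,\tilde\nu(dw).
$$

Then $H(W\mid A)\le C_hs$.

Abbreviate $\bar f=\bar f(y\mid x^T\beta)$ and $q=\bar f_{\beta,A}(y\mid x^T\beta_A)$. Couple the two noise laws optimally. By (A.1) and the Cauchy–Schwarz inequality, $\|q-q_W\|_X\le Ch\rho$ and $\|\bar f-q_W\|_X\le C\rho$ for each $y$. Using $\log x\le x-1$ and $\sum_y(q-q_W)=0$,

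$$
K_W-\mathbb E\,\bar\Phi(\beta,A)=\mathbb E\sum_y\bar f\log\frac q{q_W}\le\mathbb E\sum_y\frac{(\bar f-q_W)(q-q_W)}{q_W}\le C_\varepsilon h\rho^2 .
$$

Choose $h$ small enough. ∎

**Lemma 5.** *For a function $\chi$ of $x$, let $d_J(\chi)$ be its $\|\cdot\|_X$ distance from the functions that do not depend on $x_J$. For every index set $J$, every distribution $\mu$ on $\{\|a\|\le R\}$, and every $u$ with $\|u\|\le R$,*

$$
d_J(g_\mu)\le C\Big(\int\|a_J\|^2d\mu\Big)^{1/2},\qquad
\|u_J\|\le C\,d_J(g_\mu)+C\Big(\int\|a_J-u_J\|^2d\mu\Big)^{1/2}.
$$

**Proof.** The functional $d_J$ is a seminorm bounded by $\|\cdot\|_X$. By (A.1), $\|g(x^Ta)-g(x^Ta')\|_X\le C\|a-a'\|$ for vectors of norm at most $2R$. Replacing $a_J$ by zero proves the first inequality. Replacing $a_J$ by $u_J$ reduces the second to the case in which $a_J=u_J$ and $\|a\|\le2R$ almost surely under $\mu$.

In that case, obtain $X'$ from $X$ by resampling $X_J$ conditionally on $X_{J^c}$, and put $\Delta=u_J^T(X-X')$. Condition B gives $\mathbb E\Delta^2\ge2\|u_J\|^2/\kappa$ and $\mathbb E\Delta^4\le C\|u_J\|^4$. By Hölder's inequality, $\mathbb E|\Delta|\ge\|u_J\|/C$.

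The derivative $g'(\theta)=\mathrm{Cov}_\theta(Y,\mathbf 1\{Y>y_0\})$ is positive and continuous. Let $c_L>0$ be its minimum on $[-L,L]$. For $\mu$-almost every $a$, the difference $g(X^Ta)-g(X'^Ta)$ has the sign of $\Delta$. There is therefore no cancellation in the mixture, and

$$
\sqrt2\,d_J(g_\mu)\ge\mathbb E|g_\mu(X)-g_\mu(X')|\ge c_L\int\mathbb E\big[\,|\Delta|\,\mathbf 1\{|X^Ta|\le L,\ |X'^Ta|\le L\}\big]\,\mu(da).
$$

By the Cauchy–Schwarz and Chebyshev inequalities, the inner expectation is at least $\mathbb E|\Delta|-C\|u_J\|/L$. A sufficiently large constant $L$ completes the proof. ∎
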